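# How Step Sizes for Generalized Monotone Operators Depend on the Hidden Metric

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $B$ be a Lipschitz operator on a Hilbert space that forms a monotone pair with a bounded, self-adjoint, coercive linear operator $A$ of condition number $\kappa$. We ask how much an explicit method must shorten its steps as $\kappa$ grows. We prove that, in the norm of a suitable fractional power of $A$, the forward step $I-sB$ obeys exactly the Lipschitz bound known for $A=I$. Under the usual conditions on the regularization, the regularized forward scheme therefore converges strongly to a zero, if one exists, under a sharp step size restriction in which $\kappa$ does not occur. For the extragradient method, in contrast, the largest constant step that always works is of order $\ln\ln\kappa/\ln\kappa$. Finally, for strongly monotone pairs, no explicit linear method with finite memory and periodic coefficients guarantees a better asymptotic factor than the forward step for all $A$ and all starting values.

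**Keywords:** Generalized monotone operators, Tikhonov regularization, extragradient method, complex interpolation.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 47A63, 65K15.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $B:\mathcal H\to\mathcal H$ is Lipschitz with constant $L_b>0$. We are concerned with the equation

$$B(x^*)=0, \tag{1}$$

whose solution set is written $Z(B)$. Monotonicity is assumed only in the following generalized sense.

**Definition 1.1.** [14] The pair $(A,B)$ is *monotone* if $\langle B(x)-B(y),Ax-Ay\rangle\ge0$ for all $x,y\in\mathcal H$. It is *$\gamma$-strongly monotone* if the left side is always at least $\gamma\|x-y\|^2$.

Hai and Hai [7] take $A$ linear and self-adjoint with, after scaling, $\kappa^{-1}I\le A\le I$. They prove strong convergence of the regularized scheme

$$y_{n+1}=y_n-s_n\,[B(y_n)+\epsilon_nF(y_n)], \tag{2}$$

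which for $A=I$ goes back to [1, 3]. Unlike the warped resolvent methods of [10, 11], this scheme never evaluates $A$, so the metric that makes $B$ monotone may stay hidden. Its condition number nevertheless enters through the step size. If $(A,F)$ is $\gamma$-strongly monotone, then [7, Assumption 4.1] requires

$$\frac{s_n}{\epsilon_n}\le\frac{\gamma}{2\kappa L_b^2}. \tag{3}$$

For $F=I$, where $\gamma=1/\kappa$, the right side is $1/(2\kappa^2L_b^2)$.

Some loss looks unavoidable. In the inner product $\langle A\cdot,\cdot\rangle$ the operator $B$ is monotone, but the evident bound on its Lipschitz constant is $\sqrt\kappa L_b$. The classical theory then allows $s_n/\epsilon_n$ of order $1/\kappa$ in (2) with $F=I$, and steps of order $1/\sqrt\kappa$ in the extragradient method [8]. We know of no better general bounds. This leads to our question.

*Must an explicit method shorten its steps when the hidden metric is ill conditioned, and if so, by how much?*

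The answer depends on the method. After the preliminaries of Section 2, we prove four results.

- Theorem 3.1 interpolates between the Lipschitz condition in one metric and monotonicity in the other. For a monotone pair it shows that $I-sB$ is $\sqrt{1+s^2L_b^2}$-Lipschitz in the norm $\langle A^\tau\cdot,\cdot\rangle^{1/2}$, where $\tau=1-\frac2\pi\arctan(sL_b)$. It also lowers the constant $\sqrt\kappa L_b$ to $2(2+\ln\kappa)L_b$, which has the optimal order.

- Theorem 4.2 replaces (3) by a sharp condition free of $\kappa$, keeping the other hypotheses of [7, Theorem 4.4]. For $F=I$ the condition is $\limsup s_n/\epsilon_n<2/L_b^2$, a range $4\kappa^2$ times larger. Theorem 4.4 adds a residual rate for $F=I-y_0$. Discrete-time rates were left open in [7].

- Theorem 5.1 shows that the extragradient method has no constant step that works for every $A$. Its step size threshold is of order $\ln\ln\kappa/(L_b\ln\kappa)$.

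- Theorem 6.2 concerns operators that are $\mu$-strongly monotone in the hidden metric. When $A$ and the starting values are unrestricted, the best asymptotic factor per evaluation among explicit linear methods with finite memory and periodic coefficients is exactly $\sqrt{1-\mu^2/L_b^2}$. The forward step attains it. For $A=I$, extragradient steps achieve the much better order $1-c\mu/L_b$ [19].

The closest antecedent of Section 3 is the theorem on symmetrizable operators of Krein, Reid [16] and Lax [9]: if $B$ is linear and $AB$ is self-adjoint, then passing to the norm $\langle A\cdot,\cdot\rangle^{1/2}$ does not increase the norm of $B$. We assume neither linearity nor symmetry. Our proof applies the classical method of analytic families [17] to a Cayley transform. For $A=I$, the rate in Theorem 4.4 is due to Chen [5] and Surina et al. [18]; see also [4]. Methods that are stable on linear problems and fail on nonlinear ones are familiar from the heavy ball example in [12].

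## 2. Preliminaries

This section fixes the class of operators and records two lemmas.

### 2.1. Monotone operators in a scale of metrics

**Assumption 2.1.** The operator $A$ is linear and self-adjoint, and $\kappa^{-1}I\le A\le I$ for some $\kappa\ge1$.

This assumption is in force throughout. For $\tau\in[0,1]$ put $\langle x,y\rangle_\tau=\langle A^\tau x,y\rangle$, with norm $\|\cdot\|_\tau$. Thus $\|\cdot\|_0$ is the given norm, $\|\cdot\|_1$ is the hidden one, and

$$\|v\|_{\tau'}\le\|v\|_\tau\le\kappa^{(\tau'-\tau)/2}\|v\|_{\tau'}\qquad(\tau\le\tau'). \tag{4}$$

**Definition 2.2.** For $0\le\mu<L_b$, the class $\mathcal M_A(\mu,L_b)$ consists of the operators $B:\mathcal H\to\mathcal H$ such that, for all $x,y$,

$$\|B(x)-B(y)\|\le L_b\|x-y\|,\qquad\langle B(x)-B(y),x-y\rangle_1\ge\mu\|x-y\|_1^2.$$

**Remark 2.3.** Such a $B$ is maximally monotone on $(\mathcal H,\langle\cdot,\cdot\rangle_1)$; see [2, Chapter 20]. Hence $Z(B)$ is closed and convex, and $x_n\rightharpoonup x$ together with $B(x_n)\to0$ implies $x\in Z(B)$.

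**Example 2.4.** Let $m\ge1$. Equip $\mathbb R^{m+1}$ with $\langle u,u'\rangle=\sum_{j=0}^m4^{m-j}u_ju_j'$ and let $A=\operatorname{diag}(4^{j-m})$. Then $\kappa=4^m$, and $\langle\cdot,\cdot\rangle_1$ is the usual dot product. With $u_{m+1}=0$, define

$$(Vu)_j=u_0+\dots+u_j,\qquad(Du)_j=u_j-u_{j+1}.$$

The two coordinate shifts have norms at most $1/2$ and $2$, so $\|V\|\le2$ and $\|D\|\le3$. Moreover,

$$2\langle Vu,u\rangle_1=\sum_ju_j^2+\Big(\sum_ju_j\Big)^2,\qquad2\langle Du,u\rangle_1=u_0^2+u_m^2+\sum_{j<m}(u_j-u_{j+1})^2. \tag{5}$$

### 2.2. Two lemmas

The first lemma reduces two-point inequalities to the linear case.

**Lemma 2.5.** *Let $B\in\mathcal M_A(\mu,L_b)$ and $x,y\in\mathcal H$. There is a linear $J\in\mathcal M_A(\mu,L_b)$ with $J(x-y)=B(x)-B(y)$.*

*Proof.* Let $E\ni x,y$ be a finite-dimensional subspace with orthogonal projection $\Pi_E$, and let $\delta>0$. Convolve $B|_E$ with a smooth probability density supported in the $\delta$-ball of $E$. The result $\tilde B:E\to\mathcal H$ is smooth and satisfies both inequalities of Definition 2.2 on $E$. Put

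$$J_{E,\delta}=\int_0^1\tilde B'(y+t(x-y))\,\Pi_E\,dt.$$

Then $\|J_{E,\delta}\|\le L_b$ and $\langle J_{E,\delta}v,v\rangle_1\ge\mu\|v\|_1^2$ for $v\in E$. Also, $J_{E,\delta}(x-y)$ is within $2L_b\delta$ of $B(x)-B(y)$. Closed balls are compact in the weak operator topology, so this net has a cluster point as $E$ increases and $\delta\to0$. Any cluster point has the required properties. □

**Lemma 2.6.** [20] *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n$ for large $n$, where $t_n\in[0,1]$, $\sum t_n=\infty$ and $\limsup b_n\le0$. Then $a_n\to0$.*

## 3. Interpolation between the two metrics

The following inequality is the Lipschitz condition at $\tau=0$ and the monotonicity condition at $\tau=1$.

**Theorem 3.1.** *Let $B\in\mathcal M_A(\mu,L_b)$ and $\beta=\pi-\arccos(\mu/L_b)$. For $x,y\in\mathcal H$ put $v=x-y$ and $w=B(x)-B(y)$. Then for every $\tau\in[0,1]$,*

$$\sin((1-\tau)\beta)\big(L_b^2\|v\|_\tau^2-\|w\|_\tau^2\big)+2L_b\sin(\tau\beta)\big(\langle w,v\rangle_\tau-\mu\|v\|_\tau^2\big)\ge0. \tag{6}$$

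*Proof.* By Lemma 2.5 we may assume that $B=J$ is linear. We may also assume $\|J\|<L_b$, since (6) is continuous in $L_b$, and then scale so that $L_b=1$. Complexify $\mathcal H$, with inner products linear in the first variable.

Let $\omega=e^{i(\pi-\beta)}$, so that $\omega^2=2\mu\omega-1$, and put

$$C=(\omega-J)(J-\bar\omega)^{-1}.$$

Every vector $u$ has the form $(J-\bar\omega)v$. Expanding $\langle(\omega-J)v,(J-\bar\omega)v\rangle_\tau$ gives

$$\langle Cu,u\rangle_\tau=P_\tau+\omega Q_\tau, \tag{7}$$

where $P_\tau=\|v\|_\tau^2-\|Jv\|_\tau^2$ and $Q_\tau=2(\operatorname{Re}\langle Jv,v\rangle_\tau-\mu\|v\|_\tau^2)$. Therefore

$$\operatorname{Im}\big(e^{i(1-\tau)\beta}\langle Cu,u\rangle_\tau\big)=\sin((1-\tau)\beta)P_\tau+\sin(\tau\beta)Q_\tau. \tag{8}$$

By hypothesis, (8) is nonnegative for all $u$ when $\tau\in\{0,1\}$. We must show this for all $\tau\in[0,1]$.

Fix a vector $\xi$. On the strip $0\le\operatorname{Re}z\le1$ consider the harmonic function

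$$h(z)=\operatorname{Im}\big(e^{i(1-z)\beta}\langle A^{z/2}CA^{-z/2}\xi,\xi\rangle\big).$$

For $z=\tau+it$ and $u=A^{-z/2}\xi$, the unitarity of $A^{it/2}$ gives

$$h(z)=e^{\beta t}\operatorname{Im}\big(e^{i(1-\tau)\beta}\langle Cu,u\rangle_\tau\big).$$

Thus $h\ge0$ on both boundary lines, and $|h(z)|=O(e^{\beta|t|})$. Choose $\beta'\in(\beta,\pi)$. For each $\delta>0$, the harmonic function

$$h(z)+\delta\cosh(\beta't)\cos(\beta'(\tau-\tfrac12))$$

is nonnegative on the boundary of every sufficiently tall rectangle $[0,1]\times[-T,T]$, and hence inside it. Letting $\delta\to0$ gives $h\ge0$ on the strip. Taking $z=\tau$ and $\xi=A^{\tau/2}u$ proves that (8) is nonnegative. □

The quotient $\sin((1-\tau)\beta)/\sin(\tau\beta)$ decreases from $\infty$ to $0$ on $(0,1)$. For $s>0$, let $\tau(s)$ be the point where it equals $sL_b$. This exponent does not depend on $A$, and

$$\tau(s)=1-\tfrac2\pi\arctan(sL_b)\qquad\text{when }\mu=0. \tag{9}$$

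**Corollary 3.2.** *Let $B\in\mathcal M_A(\mu,L_b)$ and $s>0$. Then $I-sB$ is Lipschitz in $\|\cdot\|_{\tau(s)}$ with constant $\sqrt{1-2s\mu+s^2L_b^2}$.*

*Proof.* For $\tau=\tau(s)$, inequality (6) reads

$$2\langle w,v\rangle_\tau\ge2\mu\|v\|_\tau^2+s\big(\|w\|_\tau^2-L_b^2\|v\|_\tau^2\big). \tag{10}$$

Insert this into the expansion of $\|v-sw\|_\tau^2$. □

**Corollary 3.3.** *Let $B\in\mathcal M_A(0,L_b)$. For $0\le\tau<1$, the operator $B$ is Lipschitz in $\|\cdot\|_\tau$ with constant $L_b\cot\frac{\pi(1-\tau)}4$. In $\|\cdot\|_1$ it is Lipschitz with constant $2(2+\ln\kappa)L_b$.*

*Proof.* The case $\tau=0$ is the hypothesis. For $\tau=\tau(s)$, Corollary 3.2 gives $s\|w\|_\tau\le(1+\sqrt{1+s^2L_b^2})\|v\|_\tau$, which is the first assertion by (9). For the second, take $1-\tau=2/(2+\ln\kappa)$. By (4) and $\cot t\le1/t$,

$$\|w\|_1\le\frac{4L_b}{\pi(1-\tau)}\,\kappa^{(1-\tau)/2}\|v\|_1\le\frac{2e}\pi(2+\ln\kappa)L_b\|v\|_1.\qquad\square$$

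**Remark 3.4.** The logarithm is necessary. In Example 2.4 we have $V/2\in\mathcal M_A(0,1)$. Taking $u=(1,\dots,1)$ in (5) shows that its norm with respect to $\|\cdot\|_1$ exceeds $m/4=\ln\kappa/(4\ln4)$.

## 4. The regularized scheme

We analyze (2) in a norm that changes with $n$ and approaches the hidden one.

### 4.1. Strong convergence and existence of zeros

**Assumption 4.1.**

(i) $B\in\mathcal M_A(0,L_b)$.

(ii) $F$ is Lipschitz, and there is $\nu>0$ with $\langle F(x)-F(y),x-y\rangle_1\ge\nu\|x-y\|_1^2$ for all $x,y$.

(iii) The positive sequences $s_n,\epsilon_n$ satisfy

$$\epsilon_n\to0,\qquad\sum_ns_n\epsilon_n=\infty,\qquad\frac{\epsilon_{n+1}-\epsilon_n}{s_n\epsilon_{n+1}}\to0.$$

These are the hypotheses of [7, Theorem 4.4] without its step size restriction. One may always take $\nu=\gamma$. For $F(x)=x-u$ one may take $\nu=1$, whatever $A$ is.

When $Z(B)\ne\emptyset$, let $\phi$ be the unique point of $Z(B)$ with $\langle F(\phi),x-\phi\rangle_1\ge0$ for all $x\in Z(B)$.

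**Theorem 4.2.** *Consider the scheme (2) under Assumptions 2.1 and 4.1, and suppose that*

$$\limsup_{n\to\infty}\frac{s_n}{\epsilon_n}<\frac{2\nu}{L_b^2}. \tag{11}$$

*Then $(y_n)$ is bounded if and only if $Z(B)\ne\emptyset$. In that case $y_n$ converges strongly to $\phi$.*

*Proof.* Put $t_n=s_n\epsilon_n$ and $T_n=I-s_nB-t_nF$. By (11), $s_n\to0$. Assumption 4.1(iii) then gives $\epsilon_n/\epsilon_{n+1}\to1$ and $\epsilon_{n+1}-\epsilon_n=o(t_n)$.

Choose $c$ strictly between the two sides of (11). Set $\tau_n=\tau(c\epsilon_n)$ and $|\cdot|_n=\|\cdot\|_{\tau_n}$.

*Claim:* There is $\delta>0$ such that, for large $n$ and all $x,y$,

$$|T_nx-T_ny|_{n+1}\le(1-\delta t_n)|x-y|_n. \tag{12}$$

Let $v=x-y$, $w=B(x)-B(y)$ and $f=F(x)-F(y)$. For large $n$, the vector $v-s_nw$ is a convex combination of $v$ and $v-c\epsilon_nw$, with weight $s_n/(c\epsilon_n)$ on the latter. Corollary 3.2 gives

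$$|v-s_nw|_n^2\le(1+cL_b^2t_n)|v|_n^2.$$

Since $A^{\tau_n}\to A$ in operator norm, we have $\langle f,v\rangle_{\tau_n}\ge(\nu-o(1))|v|_n^2$, uniformly in $x,y$. By (4), $|w|_n$ and $|f|_n$ are at most a constant times $|v|_n$. Hence

$$|v-s_nw-t_nf|_n^2\le\big(1-(2\nu-cL_b^2)t_n+o(t_n)\big)|v|_n^2.$$

Finally, (9) gives $\tau_{n+1}-\tau_n=o(t_n)$, so $|\cdot|_{n+1}\le(1+o(t_n))|\cdot|_n$ by (4). This proves the claim.

Suppose that $(y_n)$ is bounded. The vectors $g_n=B(y_n)+\epsilon_nF(y_n)=(y_n-y_{n+1})/s_n$ satisfy

$$g_{n+1}=\frac{T_ny_n-T_ny_{n+1}}{s_n}+(\epsilon_{n+1}-\epsilon_n)F(y_{n+1}). \tag{13}$$

By (12), $|g_{n+1}|_{n+1}\le(1-\delta t_n)|g_n|_n+o(t_n)$. Lemma 2.6 gives $g_n\to0$, and so $B(y_n)\to0$. By Remark 2.3, every weak cluster point of $(y_n)$ lies in $Z(B)$. In particular $Z(B)\ne\emptyset$.

Conversely, suppose that $Z(B)\ne\emptyset$. Then

$$y_{n+1}-\phi=T_ny_n-T_n\phi-t_nF(\phi). \tag{14}$$

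For large $n$ this gives $|y_{n+1}-\phi|_{n+1}\le(1-\delta t_n)|y_n-\phi|_n+t_n\|F(\phi)\|$, so $(y_n)$ is bounded. Its weak cluster points lie in $Z(B)$, and $A^{\tau_n}\to A$. Therefore $\liminf\langle F(\phi),y_n-\phi\rangle_{\tau_n}\ge0$. Applying $|a+b|^2\le|a|^2+2\langle b,a+b\rangle$ to (14), we obtain

$$|y_{n+1}-\phi|_{n+1}^2\le(1-\delta t_n)|y_n-\phi|_n^2-2t_n\langle F(\phi),y_{n+1}-\phi\rangle_{\tau_{n+1}}.$$

Lemma 2.6 and (4) yield $y_n\to\phi$. □

**Example 4.3.** Equality cannot be allowed in (11), even for $A=I$. On $\mathbb R^2$ let $B(x_1,x_2)=L_b(-x_2,x_1)$ and $F=\nu I$. Take $\epsilon_n=(n+1)^{-1/2}$ and $s_n=2\nu\epsilon_n/L_b^2$. Assumption 4.1 holds, but $\|y_{n+1}\|^2=(1+\nu^2s_n^2\epsilon_n^2)\|y_n\|^2$. No nonzero trajectory approaches the unique zero.

### 4.2. Convergence rate

In the next result, neither the parameters nor the constant in the first bound depend on $A$. Once Corollary 3.2 is available, the argument follows the one given in [5] for $A=I$.

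**Theorem 4.4.** *Let $B\in\mathcal M_A(0,L_b)$ and $x^*\in Z(B)$. Consider (2) with $F(x)=x-y_0$, $\epsilon_n=L_b\sqrt{3/(n+9)}$ and $s_n=\epsilon_n/L_b^2$. Then for all $n\ge0$,*

$$\|B(y_n)\|_1\le\frac{14L_b\|y_0-x^*\|}{\sqrt{n+9}},\qquad\|B(y_n)\|\le\frac{14\sqrt\kappa\,L_b\|y_0-x^*\|}{\sqrt{n+9}}.$$

*Proof.* Scale so that $L_b=1$. Put $R=\|y_0-x^*\|$ and keep the notation $t_n,T_n,g_n$. Now $t_n=s_n^2=3/(n+9)\le1/3$, and

$$T_n=(1-t_n)(I-\sigma_nB)+t_ny_0,\qquad\sigma_n=\frac{s_n}{1-t_n}.$$

Let $|\cdot|_n=\|\cdot\|_{\tau(\sigma_n)}$. As $\sigma_n$ decreases, $|\cdot|_{n+1}\le|\cdot|_n\le\|\cdot\|$. By Corollary 3.2, $T_n$ is Lipschitz in $|\cdot|_n$ with constant $\sqrt{1-t_n+t_n^2}\le1-t_n/3$. Hence

$$|y_{n+1}-x^*|_{n+1}\le(1-t_n/3)|y_n-x^*|_n+t_nR.$$

By induction $|y_n-x^*|_n\le3R$, so $|F(y_n)|_n\le4R$. Identity (13) now gives

$$|g_{n+1}|_{n+1}\le\Big(1-\frac1{n+9}\Big)|g_n|_n+4R(\epsilon_n-\epsilon_{n+1}).$$

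We have $\|g_0\|\le R\le4R\epsilon_0$ and $2(\epsilon_n-\epsilon_{n+1})\le\epsilon_n/(n+9)$. A second induction yields $|g_n|_n\le4R\epsilon_n$. Thus $|B(y_n)|_n\le8R\epsilon_n$, and (4) completes the proof. □

## 5. The extragradient method

Consider the iteration

$$\bar x_n=x_n-sB(x_n),\qquad x_{n+1}=x_n-sB(\bar x_n). \tag{15}$$

For $A=I$ it converges whenever $0<sL_b<1$ and a zero exists [8]. For this method the hidden metric has a cost, although a much smaller one than $\sqrt\kappa$.

**Theorem 5.1.** *Let $\kappa\ge1$ and $h=sL_b\in(0,1]$.*

*(i) Suppose that $6h\,\kappa^{4h/\pi}\le1$. Then for every $A$ satisfying Assumption 2.1 and every $B\in\mathcal M_A(0,L_b)$ with $Z(B)\ne\emptyset$, each trajectory of (15) converges weakly to a zero of $B$.*

*(ii) Suppose that $h\ln\kappa\ge112\ln(7/h)$. Then there are a finite-dimensional $\mathcal H$, an $A$ satisfying Assumption 2.1, and $B\in\mathcal M_A(0,L_b)$ with $B(0)=0$ for which a trajectory of (15) grows geometrically.*

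*Proof.* Scale so that $L_b=1$ and $h=s$.

(i) The hypothesis implies $s\le1/6$. Put

$$\sigma=\frac{4s}{1-4s^2}\le\frac{9s}2,\qquad\tau=\tau(\sigma)=1-\frac4\pi\arctan(2s).$$

By Corollary 3.3, $B$ is $\frac1{2s}$-Lipschitz in $\|\cdot\|_\tau$. Moreover,

$$2\sigma s\le2\sigma s\,\kappa^{1-\tau}\le9s^2\kappa^{8s/\pi}\le\tfrac14. \tag{16}$$

Write $a_n=B(x_n)$ and $b_n=B(\bar x_n)$. Since $x_{n+1}-\bar x_n=s(a_n-b_n)$, we have $\|a_{n+1}-b_n\|_\tau\le\frac12\|a_n-b_n\|_\tau$. Inequality (10), with step $\sigma$ and the points $x_{n+1},x_n$, gives

$$2\langle a_{n+1}-a_n,b_n\rangle_\tau\le\sigma s\|b_n\|_\tau^2\le2\sigma s\big(\|a_n\|_\tau^2+\|a_n-b_n\|_\tau^2\big).$$

We combine these as in the proof of residual monotonicity in [6]. Using (4) and (16),

$$\begin{aligned}\|a_{n+1}\|_\tau^2-\|a_n\|_\tau^2&=2\langle a_{n+1}-a_n,b_n\rangle_\tau+\|a_{n+1}-b_n\|_\tau^2-\|a_n-b_n\|_\tau^2\\&\le\tfrac14\|a_n\|_1^2-\tfrac12\|a_n-b_n\|_1^2.\end{aligned}$$

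For $x^*\in Z(B)$, the inequality $\langle b_n,\bar x_n-x^*\rangle_1\ge0$ gives

$$\|x_{n+1}-x^*\|_1^2\le\|x_n-x^*\|_1^2+s^2\|a_n-b_n\|_1^2-s^2\|a_n\|_1^2.$$

Therefore $E_n=\|x_n-x^*\|_1^2+2s^2\|a_n\|_\tau^2$ satisfies $E_{n+1}\le E_n-\frac{s^2}2\|a_n\|_1^2$. It follows that $B(x_n)\to0$ and that $\|x_n-x^*\|_1$ converges for every $x^*\in Z(B)$. Remark 2.3 and Opial's lemma [2] give weak convergence to a zero.

(ii) Let $m=\lceil80s^{-1}\ln(7/s)\rceil$. The hypothesis implies $4^m\le\kappa$. Take the product of two copies of the space of Example 2.4, with $A$ acting on each. With $e_j$ the coordinate vectors, define

$$B(u,v)=\tfrac14\big(Vu+\varphi(v_0)e_0,\ Dv+\psi(u_m)e_m\big),$$

where $\varphi,\psi:\mathbb R\to\mathbb R$ are $1$-Lipschitz, vanish at $0$, and will be chosen below.

The nonlinear terms connect coordinates of equal weight, so $B$ is Lipschitz with constant $(3+1)/4=1$. For an increment $(u,v)$, (5) shows that the monotonicity form of $4B$ is at least

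$$\tfrac12(u_0^2+u_m^2+v_0^2+v_m^2)-|u_0v_0|-|u_mv_m|\ge0.$$

Hence $B\in\mathcal M_A(0,1)$.

Put

$$\delta=\frac{s^2}{40},\qquad k=\frac{4(1+\delta)}s,\qquad\theta=\frac k{k-1},\qquad\vartheta=1+\frac{4\delta}s.$$

Define vectors $p,q$ by $p_0=1$, $p_j=\theta^j/k$ for $j\ge1$, and $q_j=\vartheta^j$. Then

$$Vp=kp-(k-1)e_0,\qquad Dq=-\frac{4\delta}sq+\vartheta^{m+1}e_m.$$

Consequently $sB(ap,bq)=((1+\delta)ap,-\delta bq)$ whenever

$$\varphi(b)=(k-1)a,\qquad\psi(a\theta^m/k)=-\vartheta^{m+1}b. \tag{17}$$

Let $\zeta=1+\delta+\delta^2$ and $\eta=\delta^2/(2k)$. Suppose that (17) holds for all the pairs

$$(a,b)=\zeta^n(\eta,1)\quad\text{and}\quad(a,b)=\zeta^n(-\delta\eta,1+\delta),\qquad n\ge0.$$

Then $x_n=\zeta^n(\eta p,q)$ and $\bar x_n=\zeta^n(-\delta\eta p,(1+\delta)q)$ satisfy (15), and this trajectory grows geometrically. It remains to meet these conditions with $1$-Lipschitz functions.

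Let $\varphi$ vanish on $(-\infty,0]$ and interpolate linearly between the nodes $0<1<1+\delta<\zeta<(1+\delta)\zeta<\cdots$. Its slopes have modulus at most

$$(k-1)\eta\,\frac{(1+\delta)^2}{\delta^2}\le1.$$

The conditions on $\psi$ are met by a function that is linear on each half-line. Since $k\le5/s$, we have $\vartheta/\theta\le(1+s/10)(1-s/5)\le e^{-s/10}$. The slopes of $\psi$ therefore have modulus at most

$$\frac{2(1+\delta)\vartheta k^2}{\delta^3}\Big(\frac\vartheta\theta\Big)^m\le\Big(\frac7s\Big)^8e^{-sm/10}\le1.\qquad\square$$

**Corollary 5.2.** *Let $h^*(\kappa)$ be the supremum of the numbers $h=sL_b>0$ for which the conclusion of Theorem 5.1(i) holds in every Hilbert space. For all sufficiently large $\kappa$,*

$$\frac34\cdot\frac{\ln\ln\kappa}{\ln\kappa}\le h^*(\kappa)\le112\cdot\frac{\ln\ln\kappa}{\ln\kappa}.$$

*Proof.* For large $\kappa$, the left side satisfies the hypothesis of (i), because $3/\pi<1$. Every $h$ between the right side and $1$ satisfies that of (ii). For $h>1$ the method diverges already for $B=L_bI$. □

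## 6. Optimality of the forward step

One might hope that another form of extrapolation or momentum escapes Theorem 5.1(ii) and improves on the forward step for every $A$. We rule this out for the following class.

**Definition 6.1.** A *periodic method* is a recursion

$$x_{n+1}=\sum_{j=0}^{d-1}\big[a_{n,j}\,x_{n-j}+b_{n,j}\,B(x_{n-j})\big],\qquad n\ge0, \tag{18}$$

whose real coefficients have some period $N$ in $n$ and satisfy $\sum_ja_{n,j}=1$. The starting values $x_{1-d},\dots,x_0$ are arbitrary.

Each step requires one new evaluation of $B$. The class includes the extragradient, optimistic and heavy ball methods, as well as forward steps with cyclic step sizes. The coefficients may be tuned to $\mu$ and $L_b$.

**Theorem 6.2.** *Let $0<\mu<L_b$ and $\rho_*=\sqrt{1-\mu^2/L_b^2}$.*

*(i) For every $A$ satisfying Assumption 2.1, each $B\in\mathcal M_A(\mu,L_b)$ has a unique zero $x^*$, and the iteration $x_{n+1}=x_n-\mu L_b^{-2}B(x_n)$ satisfies*

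$$\|x_n-x^*\|\le\sqrt\kappa\,\rho_*^n\,\|x_0-x^*\|.$$

*(ii) For every periodic method and every $\rho\in(0,\rho_*)$, there are a Hilbert space, an $A$ satisfying Assumption 2.1 for some $\kappa$, an operator $B\in\mathcal M_A(\mu,L_b)$ with $B(0)=0$, and a trajectory of (18) such that*

$$\limsup_{n\to\infty}\|x_n\|^{1/n}>\rho.$$

The example in Section 5 makes $B$ act along one trajectory as if it had two eigenvalues, one too large and one negative. We first show that many such pairs of eigenvalues can be imitated.

### 6.1. Imitating two eigenvalues

Let $L_b=1$ and $0<\mu<1$, with $\beta,\omega$ as in the proof of Theorem 3.1. Define subsets of $\mathbb C$ by

$$K=\{|z|\le1,\ \operatorname{Re}z\ge\mu\},\quad\Omega_1=\{|z|>1,\ \operatorname{Re}z>\mu\},\quad\Omega_2=\{|z|<1,\ \operatorname{Re}z<\mu\}.$$

Let $C(z)=(\omega-z)/(z-\bar\omega)$. The scalar case of (7) is

$$|z-\bar\omega|^2C(z)=1-|z|^2+2\omega(\operatorname{Re}z-\mu).$$

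Thus $C$ maps $\Omega_2$ onto the sector $-\beta<\arg<0$, and $\Omega_1$ onto the opposite sector. It follows that

$$G_k(w)=C^{-1}\big((-1)^ke^{-i(1-w)\beta}\big),\qquad k=1,2,$$

maps the strip $S=\{0<\operatorname{Re}w<1\}$ conformally onto $\Omega_k$. Both maps are injective on $\bar S$, and the only pole there is that of $G_1$ at $w=1$. They tend to $\omega$ or $\bar\omega$ as $|\operatorname{Im}w|\to\infty$. For real $t$ we have $|G_k(it)|=1$ and $\operatorname{Re}G_2(1+it)=\mu$.

For $\tau=\tau(s)$, the scalar case of (8) gives

$$\Delta_\tau:=\{z:|1-sz|^2<1-2s\mu+s^2\}=\{z:\operatorname{Im}(e^{i(1-\tau)\beta}C(z))>0\}.$$

Hence $\Delta_\tau\subset K\cup\Omega_1\cup\Omega_2$, and for $w\in S$,

$$G_1(w)\in\Delta_\tau\iff\operatorname{Re}w<\tau,\qquad G_2(w)\in\Delta_\tau\iff\operatorname{Re}w>\tau. \tag{19}$$

**Lemma 6.3.** *Let $\tau\in(0,1)$, $\eta\in(0,\mu)$ and $z_k\in\Delta_\tau\cap\Omega_k$ for $k=1,2$. Let $\varphi_1,\varphi_2:\mathbb C\to\mathbb C$ be Lipschitz and vanish at $0$. Then there are a complex Hilbert space $H$, nonzero $h_1,h_2\in H$, and operators $A,B$ on the real Hilbert space $H\times H$ with the following properties: $A$ satisfies Assumption 2.1, $B\in\mathcal M_A(\mu-\eta,1+\eta)$, $B(0)=0$, and*

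$$B(c_1h_1,c_2h_2)=(z_1c_1h_1,z_2c_2h_2)\quad\text{whenever }c_1=\varphi_1(c_2),\ c_2=\varphi_2(c_1). \tag{20}$$

*Proof.* *Step 1. Two convolution operators.* Put $g_1(w)=G_1(\theta w)$ and $g_2=G_2$. By (19), if $\theta<1$ is close to $1$, then $z_k=g_k(w_k)$ with

$$0<\operatorname{Re}w_1<\operatorname{Re}w_2<1.$$

Each $g_k$ is bounded, holomorphic and injective on $\bar S$. It satisfies $|g_k|=1$ on $\operatorname{Re}w=0$ and $\operatorname{Re}g_k\ge\mu$ on $\operatorname{Re}w=1$.

For $h\in C_c^\infty(\mathbb R)$ let $\hat h(w)=\int e^{wu}h(u)\,du$, and define

$$(J_kh)(u)=\frac1{2\pi i}\int_{\operatorname{Re}w=a}e^{-wu}g_k(w)\hat h(w)\,dw.$$

By Cauchy's theorem, this does not depend on $a\in[0,1]$. By Plancherel's theorem, $J_k$ extends boundedly to both $H_0=L^2(du)$ and $H_1=L^2(e^{2u}du)$, with

$$\|J_kh\|_{H_0}\le\|h\|_{H_0},\qquad\operatorname{Re}\langle J_kh,h\rangle_{H_1}\ge\mu\|h\|_{H_1}^2. \tag{21}$$

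The two extensions agree on compactly supported functions. By (21), $z_1-J_1$ is invertible on $H_0$, and $z_2-J_2$ is invertible on $H_1$.

*Step 2. Amplification.* Choose a real $f\in C_c^\infty(0,1)$ with $\int f^2=1$ and $\hat f(\pm w_k)\ne0$ for $k=1,2$. Any sufficiently narrow nonnegative bump will do. For $m>0$ let $f_m=f(\cdot-m)$, and put

$$v_1=(z_1-J_1)^{-1}f,\qquad v_2=(z_2-J_2)^{-1}f_m,\qquad t_1=\int v_1f_m,\qquad t_2=\int v_2f.$$

Then

$$t_1=\frac1{2\pi i}\int_{\operatorname{Re}w=0}\frac{\hat f(w)\hat f(-w)e^{-mw}}{z_1-g_1(w)}\,dw,\qquad t_2=\frac1{2\pi i}\int_{\operatorname{Re}w=1}\frac{\hat f(w)\hat f(-w)e^{mw}}{z_2-g_2(w)}\,dw.$$

Each integrand decays rapidly in $\bar S$ and has exactly one pole there, which is simple. Moving each contour to the opposite side of the strip gives, as $m\to\infty$,

$$t_1=\alpha_1e^{-mw_1}+O(e^{-m}),\qquad t_2=\alpha_2e^{mw_2}+O(1),$$

with constants $\alpha_1,\alpha_2\ne0$. Hence $|t_1t_2|\to\infty$. Let $\Lambda$ be a Lipschitz constant for $\varphi_1$ and $\varphi_2$, and fix $m$ so large that

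$$e\Lambda\,|t_1t_2|^{-1/2}<\eta. \tag{22}$$

*Step 3. Truncation.* For $M>m+1$ let $H=L^2(-M,M)$, and let $A$ be multiplication by $e^{2(u-M)}$. Multiplication $\Pi$ by the indicator of $(-M,M)$ is an orthogonal projection in both $H_0$ and $H_1$. By (21), $J_k^M=\Pi J_k|_H$ therefore belongs to $\mathcal M_A(\mu,1)$.

Define $v_k^M\in H$ as in Step 2, with $J_k^M$ in place of $J_k$. Then

$$(z_k-J_k^M)(v_k^M-\Pi v_k)=\Pi J_k(\Pi v_k-v_k).$$

The inverse of $z_1-J_1^M$ has $H_0$-norm at most $(|z_1|-1)^{-1}$. The inverse of $z_2-J_2^M$ has $H_1$-norm at most $(\mu-\operatorname{Re}z_2)^{-1}$. Thus $v_1^M\to v_1$ in $H_0$ and $v_2^M\to v_2$ in $H_1$ as $M\to\infty$. Fix $M$ so that (22) still holds when $t_1,t_2$ are computed from $v_1^M,v_2^M$, and use these new values from now on.

*Step 4. Coupling.* Put $\sigma=|t_1/t_2|^{1/2}$, $h_1=v_1^M$ and $h_2=\sigma v_2^M$. Let $A$ act on each factor of $H\times H$, and define

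$$B(x,y)=\Big(J_1^Mx+\varphi_1\Big(\frac{\int yf}{\sigma t_2}\Big)f,\ \ J_2^My+\sigma\varphi_2\Big(\frac{\int xf_m}{t_1}\Big)f_m\Big).$$

Substitution gives (20) and $B(0)=0$. The nonlinear part of $B$ has Lipschitz constant at most $\Lambda|t_1t_2|^{-1/2}$ in $\|\cdot\|_0$. The weight defining $A$ varies by a factor of at most $e^2$ on the support of $f$, and likewise on that of $f_m$. So the Lipschitz constant of the nonlinear part in $\|\cdot\|_1$ is at most $e\Lambda|t_1t_2|^{-1/2}$. By (22), $B\in\mathcal M_A(\mu-\eta,1+\eta)$. □

### 6.2. Proof of Theorem 6.2

(i) Let $s=\mu/L_b^2$. By Corollary 3.2, $I-sB$ is a contraction with constant $\rho_*$ in $\|\cdot\|_{\tau(s)}$. Apply (4).

(ii) The inequality $\rho<\rho_*$ persists if we slightly increase $\mu$ and slightly decrease $L_b$. After doing so and rescaling, it suffices to take $L_b=1$ and to find an example in $\mathcal M_A(\mu-\eta,1+\eta)$ for an arbitrary $\eta\in(0,\mu)$.

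Apply (18) to multiplication by $z$ on $\mathbb C$. One period acts on the $d$ starting values by a matrix $\Phi(z)$ whose entries are polynomials of degree at most $N$. Since $\sum_ja_{n,j}=1$, the matrix $\Phi(0)$ has the eigenvalue $1$.

Let $\chi(z,\zeta)$ be an irreducible factor of $\det(\zeta I-\Phi(z))$, monic in $\zeta$, with $\chi(0,1)=0$. Let $\Gamma\subset\mathbb C^2$ be its zero set, and put

$$R(z)=\max\{|\zeta|:(z,\zeta)\in\Gamma\}.$$

The function $R$ is continuous, $R(0)\ge1$, and $R(z)=O(|z|^N)$ at infinity.

Over the integral domain $\mathbb C[z,\zeta]/(\chi)$, the matrix $\zeta I-\Phi(z)$ has a nonzero kernel vector. Starting the scalar recursion from it produces elements $r_n$ of this ring, not all zero, with

$$r_{n+N}=\zeta r_n\qquad(n\ge1-d). \tag{23}$$

Call a point of $\Gamma$ *exceptional* if some nonzero element of the form $r_n$ or $r_n-r_{n'}$ vanishes there. By Bézout's theorem each such element has finitely many zeros on $\Gamma$, so there are at most countably many exceptional points. Fix $\varrho\in(\rho^N,\rho_*^N)$ such that no exceptional point has $|\zeta|=\varrho$.

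*Claim:* $\sup_{\Delta_\tau}R>\varrho$ for every $\tau\in(0,1)$.

This is the classical maximum principle argument for linear iterations; compare [13]. We have $\Delta_\tau=\{|1-sz|<q\}$, where $q^2=1-2s\mu+s^2\ge\rho_*^2$. If $q\ge1$, then $0\in\bar\Delta_\tau$ and the claim follows from $R(0)\ge1$.

Let $q<1$. The function $R(z)|1-sz|^{-N}$ is bounded outside $\Delta_\tau$. It is the spectral radius of $(1-sz)^{-N}$ times the companion matrix of $\chi(z,\cdot)$. By Vesentini's theorem, the spectral radius of a holomorphic matrix function is subharmonic [15]. The singularity at infinity is removable, so the maximum principle gives $1\le R(0)\le q^{-N}\max_{\partial\Delta_\tau}R$. This proves the claim.

*Case 1.* $R(z)\ge\varrho$ for some $z\in K$.

Take $\mathcal H=\mathbb C$, $A=I$ and $B(x)=zx$. A suitable eigenvector of $\Phi(z)$ gives a trajectory with $\limsup|x_n|^{1/n}\ge\varrho^{1/N}>\rho$.

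*Case 2.* $R<\varrho$ on $K$.

Let $U_k$ be the set of $\tau\in(0,1)$ such that $R>\varrho$ somewhere in $\Delta_\tau\cap\Omega_k$. Both sets are open, and by the claim they cover $(0,1)$. By (19), each point of $\Omega_1\cup\Omega_2$ belongs to some $\Delta_\tau$. Since $0\in\Omega_2$, the set $U_2$ is nonempty.

The set $U_1$ is nonempty too. Otherwise $R\le\varrho$ on the unbounded set $\Omega_1$. The coefficients of $\chi$, which are polynomials in $z$, would then be bounded there and hence constant. This would give $R\equiv R(0)\ge1$, a contradiction.

By connectedness, there is $\tau\in U_1\cap U_2$. Each set $\Delta_\tau\cap\Omega_k$ is connected by (19), and its closure contains $\omega\in K$. Hence it contains a point $z_k$ with $R(z_k)=\varrho$. Choose $(z_k,\zeta_k)\in\Gamma$ with $|\zeta_k|=\varrho$, and put $c_{k,n}=r_n(z_k,\zeta_k)$.

Neither of these points is exceptional. Therefore

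$$|c_{1,n}-c_{1,n'}|\qquad\text{and}\qquad|c_{2,n}-c_{2,n'}|$$

vanish for the same pairs $n<n'$. We check that, for the remaining pairs, their ratio is bounded above and away from zero. By (23), shifting both indices by $N$ does not change the ratio, so only finitely many $n$ need be considered. If $r_n\ne0$, both quantities have nonzero limits as $n'\to\infty$, because $\varrho<1$. If $r_n=0$, the ratio is periodic in $n'$.

Thus $c_{2,n}\mapsto c_{1,n}$ is well defined and bi-Lipschitz. Extend this map and its inverse to Lipschitz maps $\varphi_1,\varphi_2:\mathbb C\to\mathbb C$. Both vanish at $0$, since $c_{k,n}\to0$.

Take $A,B,h_1,h_2$ from Lemma 6.3. By (20), the sequence $x_n=(c_{1,n}h_1,c_{2,n}h_2)$ satisfies (18). It is not identically zero, and $\|x_{n+N}\|=\varrho\|x_n\|$. Hence $\limsup\|x_n\|^{1/n}=\varrho^{1/N}>\rho$. □

## 7. Conclusion

Lipschitz continuity in one Hilbert metric and monotonicity in an equivalent one combine, with no loss of constants, in the metrics between them. As a result, the regularized forward scheme keeps its classical step size range for every self-adjoint, bounded and coercive $A$. The extragradient method does not: its threshold decays like $\ln\ln\kappa/\ln\kappa$. For strongly monotone pairs with no bound on $\kappa$, the forward step has the best asymptotic factor among all periodic methods.

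We have not determined the leading constant in Corollary 5.2. Theorem 6.2 also leaves open whether non-periodic or adaptive coefficients can give a better factor for every $A$.
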